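\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lc}{\leq_{lc}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title[Two-sided bounds under relative log-concavity]{Two-sided and two-moment bounds under relative log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaramillo and Melbourne bounded the total variation distance between probability measures $\mu$ and $\nu$, with $\nu$ log-concave relative to $\mu$, by local data on $d\nu/d\mu$. We show that if $\nu$ is log-concave, their bound, taken at the mean of $\nu$, is within a factor $12$ of the true distance. We then show that when the means agree, the variances can replace the local data. On $\Z$, for unimodal $\nu$ and with no shape assumption on $\mu$, we prove $d_{TV}\leq 8(\Var\mu/\Var\nu-1)$, and $8$ is optimal. For log-concave $\mu$ we prove $d_{TV}\leq 1-\Var\nu/\Var\mu$, again with optimal constant. This holds for all such $\mu$ on $\R$, and on $\Z$ when $\Var\mu$ is at most one or exceeds an absolute constant. In the remaining range we obtain it with a factor $8$.
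\end{abstract}

\maketitle

\section{Introduction}

This paper is about the distance between two probability measures $\mu$ and $\nu$, on $\Z$ or on $\R$, when $d\nu/d\mu$ is log-concave. We write $\nu\lc\mu$ for this relation. Jaramillo and Melbourne \cite{JM} proposed it as a route to limit theorems for laws whose dependence structure is out of reach. Their main theorem bounds $d_{TV}(\mu,\nu)$ in terms of $d\nu/d\mu$ at two consecutive integers. It gives no lower bound, and using it requires very precise values of individual atoms. For Poisson approximation of a sum of independent Bernoulli variables with means $\pi_i$, the estimate drawn from it in \cite{JM} is informative only if $\sum\pi_i^2$ is small, whereas the error is at most $\sum\pi_i^2/\sum\pi_i$.\\

\noindent Bounds of the latter kind usually come from Stein's method. The bounds of Barbour and Hall \cite{BH} for Poisson targets and of Ehm \cite{Ehm} for binomial targets both equal the relative variance deficit
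\begin{align*}
\delta:=1-\frac{\Var\nu}{\Var\mu},
\end{align*}
times a factor that is less than one and tends to one as $\Var\mu$ grows. Daly, Lef\`evre and Utev \cite{DLU} showed that, under a stochastic ordering, the error in approximating by a birth--death equilibrium is at most a difference of moments times a Stein factor. Both the moments and the factor depend on the target, as do the Stein kernel bounds of \cite{CPU}. For Gaussian $\mu$ there are related stability theorems in Wasserstein distance \cite{DF,CF}. The maximal density ratio was studied for particular pairs of laws in \cite{DSW,DW}. D\"umbgen and Wellner \cite{DW} conjectured that for Bernoulli sums against the Poisson law it is at most $(1-\delta)^{-1}$, and this suggested the form of \eqref{eq:ratio} below.\\

\noindent The relation $\lc$ is not tied to these targets. It covers the log-concave and ultra log-concave sequences, and also the law of a summand conditioned on a sum of independent log-concave variables. For a general $\mu$, Whitt \cite{Whitt} and Yu \cite{Yu} showed that $\lc$ with equal means implies the convex order. The variance gap then controls smooth metrics \cite{BV}. We ask whether it controls total variation linearly, at the scale of $\Var\mu$, with a constant that does not depend on $\mu$.\\

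\noindent Section \ref{sec:discrete} states the results on $\Z$ and some applications. Theorem \ref{thm:local} turns the bound of \cite{JM} into a two-sided estimate when $\nu$ is log-concave. Theorem \ref{thm:main} answers the question above when the means agree. It gives the optimal constant $8$ for unimodal $\nu$, with the gap measured relative to $\Var\nu$. For log-concave $\mu$ it gives $d_{TV}\leq8\delta$, and the optimal bound $d_{TV}\leq\delta$ outside a bounded range of variances. Both theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:cont} treats $\R$, where the restriction on the variance disappears.

\section{The discrete regime}\label{sec:discrete}

Let $\mu$ and $\nu$ be probability measures on $\Z$, with atoms $p_k=\mu[k]$ and $q_k=\nu[k]$. The relation $\nu\lc\mu$ means that both supports are intervals, that the support of $\nu$ lies in that of $\mu$, and that $\log(q_k/p_k)$ is concave on the support of $\nu$. A measure is log-concave if it is so relative to the counting measure. It is unimodal if its atoms are nondecreasing up to some point and nonincreasing from there on. If $\mu$ is log-concave and $\nu\lc\mu$, then $\nu$ is log-concave, hence unimodal. We write $m_\eta$ and $\sigma_\eta^2$ for the mean and variance of a law $\eta$, and
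\begin{align*}
d:=d_{TV}(\mu,\nu)=\sum_k(q_k-p_k)_+,\qquad M:=\sup_{k:\,p_k>0}\frac{q_k}{p_k}.
\end{align*}
Clearly $d\leq1-1/M$. The main theorem of \cite{JM} says that if $\nu\lc\mu$ and $q_\ell q_{\ell+1}>0$, then\footnote{The version of \cite{JM} from October 2022 prints the exponent as $|y-\ell|$. The signed exponent is needed, as $p=(1,1,1)/3$ and $q=(4,2,1)/7$ on $\{0,1,2\}$, with $\ell=1$, show.}
\begin{align*}
d\leq B_\ell:=\int_\Z\bigg(1-\frac{p_\ell}{q_\ell}\Big(\frac{p_{\ell+1}q_\ell}{p_\ell q_{\ell+1}}\Big)^{y-\ell}\bigg)_+\nu(dy).
\end{align*}
The discrete applications in \cite{JM} use the case $p_\ell/q_\ell=p_{\ell+1}/q_{\ell+1}$, where $B_\ell=1-1/M$.

\begin{Theorem}\label{thm:local}
Let $\nu\lc\mu$, where $\nu$ is log-concave and not a point mass. Let $\ell=\lfloor m_\nu\rfloor$, and let $S$ be the affine function with $S(k)=1-p_k/q_k$ for $k=\ell,\ell+1$. Then
\begin{align*}
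d\leq B_\ell\leq\int_\Z S_+\,d\nu\leq(1+4e)\,d\leq12\,d.
\end{align*}
\end{Theorem}

So, given $\nu$, two atoms of $\mu$ determine the distance up to an absolute factor. The next theorem uses no atoms at all.

\begin{Theorem}\label{thm:main}
Let $\nu\lc\mu$ have the same mean and finite variances.
\begin{enumerate}
\item[(i)] If $\nu$ is unimodal and $\sigma_\nu>0$, then
\begin{align}\label{eq:eight}
d\leq1-\frac1M\leq8\,\frac{\sigma_\mu^2-\sigma_\nu^2}{\sigma_\nu^2}.
\end{align}
The constant $8$ is optimal, even in the resulting bound for $d$.
\item[(ii)] If $\mu$ is log-concave, $\sigma_\mu>0$ and $\delta=1-\sigma_\nu^2/\sigma_\mu^2$, then
\begin{align}\label{eq:ratio}
M\leq(1-\delta)^{-8},\qquad d\leq8\delta,\qquad
\delta\leq\Big(4+\frac2{\sigma_\mu}\Big)^2d\log^2\frac9d .
\end{align}
\item[(iii)] There is an absolute constant $\sigma_0$ such that, if $\mu$ is log-concave and either $0<\sigma_\mu\leq1$ or $\sigma_\mu\geq\sigma_0$, then
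\begin{align}\label{eq:one}
d\leq1-\frac{\sigma_\nu^2}{\sigma_\mu^2}.
\end{align}
The right side cannot be multiplied by a constant less than one, however large $\sigma_0$ is taken.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Tilting $\mu$ by $e^{\theta k}$ preserves the relation $\nu\lc\mu$. Equality of the means thus selects a member of an exponential family, as the ratio condition of \cite{JM} does.

Some shape assumption is necessary in Theorem \ref{thm:main}. Let $\nu$ be symmetric, with mass close to $1/4$ at each of $\pm n$ and $\pm(n+1)$ and negligible positive mass in between. Let $p_k\propto2^{|k|}q_k$. Then $d$ is close to $1/6$, while $\sigma_\mu/\sigma_\nu\to1$ as $n\to\infty$.
\end{Remark}

\begin{Remark}
We have not computed $\sigma_0$, and we do not claim that the exponent $8$ in \eqref{eq:ratio} is optimal. For Bernoulli sums, \eqref{eq:one} does not improve on \cite{BH,Ehm}. It shows that their bounds, with the same leading constant, hold for every log-concave target of large variance.\\

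\noindent\textit{Open problem.} Does \eqref{eq:one} also hold for $1<\sigma_\mu<\sigma_0$? In this range we prove only $d\leq1-(1-\delta)^8$.
\end{Remark}

\subsection{Applications to matroids, intrinsic volumes and geometric approximation}
Theorem \ref{thm:main} gives a necessary and sufficient condition for a limit theorem.

\begin{Corollary}\label{cor:criterion}
Let $\nu_n\lc\mu_n$ have equal means, with $\mu_n$ log-concave and $\sigma_{\mu_n}\geq1$. Then the following are equivalent:
\begin{align*}
d_{TV}(\mu_n,\nu_n)\to0,\qquad \frac{\sigma_{\nu_n}}{\sigma_{\mu_n}}\to1,\qquad \sup\frac{d\nu_n}{d\mu_n}\to1 .
\end{align*}
\end{Corollary}

\begin{proof}
By \eqref{eq:ratio}, the first condition implies the second and the second implies the third. The third implies the first because $d\leq1-1/M$.
\end{proof}

The relation $\nu\lc\mu$ holds, with $\mu$ log-concave, in each of the following cases from \cite{JM}. Here $\nu$ has mean $m>0$ and variance $\sigma^2$, and $\mu$ has mean $m$.
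\begin{enumerate}
\item[-] $\nu$ is the law of the size of a uniform independent set in a matroid on $n$ elements, and $\mu$ is binomial with $n$ trials \cite{ALOV,BHuh}. Then $\delta=1-\sigma^2/(m-m^2/n)$.
\item[-] $\nu$ is the intrinsic volume distribution of a convex body, and $\mu$ is Poisson \cite{McM}. Then $\delta=1-\sigma^2/m$.
\item[-] $\nu$ is any log-concave law on $\{0,1,\dots\}$, and $\mu$ is geometric. Then $\delta=1-\sigma^2/(m+m^2)$.
\end{enumerate}

\subsection{Applications to conditioned sums}
In the next example the target need not belong to any classical family. The setting is that of the conditional limit theorems of Diaconis and Freedman \cite{DiF}. The error for a block of $k$ summands is reduced to the conditional variance of one summand.

\begin{Corollary}
Let $\xi_1,\dots,\xi_n$ be independent copies of a nonconstant log-concave variable on $\Z$ with mean $m$, where $nm\in\Z$. Put $S_k=\xi_1+\dots+\xi_k$. For $1\leq k<n$, let $\mu$ be the law of $S_k$ and $\nu$ its law given $S_n=nm$. Then
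\begin{align*}
d_{TV}(\mu,\nu)\leq C\Big(\frac{k-1}{n-1}+1-\frac{\Var(\xi_1\mid S_n=nm)}{\Var\xi_1}\Big)
\end{align*}
with $C=8$, and with $C=1$ if $k\Var\xi_1\geq\sigma_0^2$.
\end{Corollary}

\begin{proof}
Convolution preserves log-concavity, and $q_j/p_j\propto\Pb[S_{n-k}=nm-j]$. So $\mu$ is log-concave and $\nu\lc\mu$. Given $S_n$, the $\xi_i$ are exchangeable with a fixed sum. Hence $m_\nu=km$ and $\sigma_\nu^2=\frac{k(n-k)}{n-1}\Var(\xi_1\mid S_n=nm)$. Apply Theorem \ref{thm:main} and the inequality $1-xy\leq(1-x)+(1-y)$ for $x,y\leq1$.
\end{proof}

\section{Proofs of Theorems \ref{thm:local} and \ref{thm:main}}\label{sec:proofs}

We use two known facts. The first is the crossing criterion of Karlin and Novikoff \cite{KN}; see also \cite[Lemma 1]{Yu}.
\begin{enumerate}
\item[(C)] Let $\eta,\eta'$ be probability measures on $\Z$ with the same finite mean. Suppose that $\eta-\eta'$ is nonpositive on an interval and nonnegative off it. Then $\int\varphi\,d\eta'\leq\int\varphi\,d\eta$ for every convex $\varphi$. If the interval is unbounded, then $\eta=\eta'$.
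\end{enumerate}
In particular (C) applies when $\eta'\lc\eta$ and the means agree. The second fact follows from \cite[Lemma 2.3]{MP}: if $X$ is log-concave on $\Z$ with mean $m$ and variance $\sigma^2$, then
\begin{align}\label{eq:tail}
\Pb[|X-m|\geq t]\leq2e^{-t/(4\sigma+2)},\qquad t\geq0.
\end{align}
Consequently there is an absolute constant $C_0$ such that
\begin{align}\label{eq:third}
\E|X-m|^3\leq C_0\sigma^3\qquad\text{whenever }\sigma\geq1.
\end{align}

\subsection{Proof of Theorem \ref{thm:local}}
Let $X$ have law $\nu$ and put $m=m_\nu$. Since $\nu$ is not a point mass, $q_\ell q_{\ell+1}>0$.\\

\noindent\textbf{Step I.} We prove a lattice form of Fradelizi's inequality \cite{Fr}:
\begin{align}\label{eq:frad}
q_j\leq e\,q_k\qquad\text{for } m\leq k\leq j.
\end{align}
Suppose that $R=q_j/q_k>1$, and put $n=j-k$ and $\lambda=n^{-1}\log R$. Log-concavity gives $q_{k+i}\geq q_ke^{\lambda i}$ for $0\leq i\leq n$ and $q_{k-i}\leq q_ke^{-\lambda i}$ for $i\geq0$. Since $m\leq k$, we have $\sum_{i\geq1}iq_{k+i}\leq\sum_{i\geq1}iq_{k-i}$. Therefore
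\begin{align*}
\frac{1+R(\log R-1)}{\lambda^2}=\int_0^nxe^{\lambda x}dx\leq\sum_{i=1}^nie^{\lambda i}\leq\sum_{i\geq1}ie^{-\lambda i}=\frac1{4\sinh^2(\lambda/2)}\leq\frac1{\lambda^2},
\end{align*}
so $R\leq e$.\\

\noindent\textbf{Step II.} Let $\eta$ be the law of the mean-preserving random rounding of $(X+m)/2$:
\begin{align*}
\eta_k=\sum_jc_{kj}q_j,\qquad c_{kj}=\Big(1-\Big|\frac{j+m}2-k\Big|\Big)_+ .
\end{align*}
We claim that $\eta\leq2e\,\nu$. The measure $\eta$ lives on the support of $\nu$. By reflection it suffices to consider $k\geq m$ in that support. We have $\sum_jc_{kj}=2$, $c_{kj}=0$ for $j<k-1$, and $c_{k,k-1}=x/2$, where $x=(m-k+1)_+\leq1$.

If $q_{k-1}\leq q_k$, the claim follows from \eqref{eq:frad}. Otherwise let $r=q_k/q_{k-1}<1$. Given $X\geq k-1$, the variable $X-k+1$ is stochastically dominated by a geometric variable of ratio $r$. Thus $x\leq r/(1-r)$, so $x\leq r(1+x)\leq2r$. Also $q_j\leq q_k$ for $j\geq k$. Hence $\eta_k\leq rq_{k-1}+2q_k=3q_k$, which proves the claim.\\

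\noindent\textbf{Step III.} On the support of $\nu$ put $h(k)=1-p_k/q_k$, and interpolate linearly. Then $h$ is concave, $h(m)=S(m)$, $\E h(X)\geq0$ and $\E h(X)_+=d$. Let $T$ be the affine function that equals $\log(q_k/p_k)$ at $k=\ell,\ell+1$. At the integers of the support, concavity gives $h\leq1-e^{-T}\leq S$. Consequently
\begin{align*}
d\leq B_\ell\leq\E S(X)_+\leq\E h(X)_++\E[S(X)-h(X)]\leq d+h(m).
\end{align*}
By concavity and Step II,
\begin{align*}
h(m)\leq2\,\E h\Big(\frac{X+m}2\Big)-\E h(X)\leq2\sum_k\eta_kh(k)_+\leq4e\,d.
\end{align*}
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:main}(i)}
We will write $\mu$ as a mixture of $\nu$ and a remainder, and show that the variance of the remainder is at least $\frac98\sigma_\nu^2$. This takes two lemmas.

\begin{Lemma}\label{lem:side}
Let $(b_k)_{k\geq1}$ be a nonzero, nonnegative unimodal sequence with a mode at $c$. Put $w_j=\sum_kk^jb_k$, and suppose that $w_3<\infty$. Then
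\begin{align*}
\frac{w_1w_3}{w_2}-w_2\geq\frac18\sum_{k\geq1}(k-c)^2b_k .
\end{align*}
\end{Lemma}

\begin{proof}
We may assume that $w_0=1$. Then $b$ is a mixture of uniform laws on sets $\{i,\dots,j\}$ with $1\leq i\leq c\leq j$. Such a law has the same first three moments as the uniform law on the real interval with the same center and length $\sqrt{(j-i)(j-i+2)}$. That interval contains $c$ and lies in $(0,\infty)$. Splitting it at $c$, we may replace $b$ by a law in Khinchine's form $c+\Theta Z$. Here $\Theta$ is uniform on $[0,1]$, and $Z>-c$ is independent of $\Theta$.

Let $z$, $v$ and $\tau$ be the mean, variance and third central moment of $Z$, and put $a=c+z>0$. The Cauchy--Schwarz inequality $\E[Z+c]\,\E[(Z+c)^3]\geq(\E[(Z+c)^2])^2$ reads $\tau\geq v^2/a-av$. With $y_j=\E(\Theta Z)^j=\E Z^j/(j+1)$, we must show that
\begin{align*}
F:=w_1w_3-w_2^2-\tfrac18w_2y_2=c^2(\tfrac78y_2-y_1^2)+c(y_3-\tfrac54y_1y_2)+y_1y_3-\tfrac98y_2^2
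\end{align*}
is nonnegative. Substituting, and then using the bound on $\tau$,
\begin{align*}
24F&=caz^2+v(7c^2+13cz+3z^2)+3(a+c)\tau-3v^2\\
&\geq c\,\big(az^2+3zv+3v^2/a+av\big).
\end{align*}
The form $az^2+3zv+3v^2/a$ has discriminant $-3$, so $F\geq0$.
\end{proof}

\begin{Lemma}\label{lem:kink}
Let $\nu$ be unimodal, with $q_0>0$ and $0<\sigma_\nu<\infty$. There is a probability measure $\rho^*$ with mean $m_\nu$, variance at least $\frac98\sigma_\nu^2$ (possibly infinite), no atom at $0$, and the following form. On each of the half-lines $\{k\geq1\}$ and $\{k\leq-1\}$, it is a multiple of $|k|q_k$ if $\nu$ charges that half-line, and otherwise it is concentrated at the point adjacent to $0$.
\end{Lemma}

\begin{proof}
\textbf{Step I.} Suppose first that $\nu$ charges both half-lines. Put
\begin{gather*}
u_j=\sum_{k\geq1}k^jq_k,\qquad w_j=\sum_{k\geq1}k^jq_{-k},\qquad\beta_+=\frac{u_2}{u_1},\qquad\beta_-=\frac{w_2}{w_1},\\
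\zeta=1-\frac{u_1^2}{u_2}-\frac{w_1^2}{w_2}\geq0,\qquad\kappa=\frac{\zeta}{1/\beta_++1/\beta_-}.
\end{gather*}
For $k\geq1$ define $\rho^*[k]=(u_1+\kappa)kq_k/u_2$ and $\rho^*[-k]=(w_1+\kappa)kq_{-k}/w_2$. This measure has mass one and mean $u_1-w_1=m_\nu$. Its variance is infinite unless $u_3,w_3<\infty$, which we now assume. Since $u_3/u_2\geq\beta_+$ and $w_3/w_2\geq\beta_-$,
\begin{align}\label{eq:D}
D:=\sigma_{\rho^*}^2-\sigma_\nu^2\geq\Big(\frac{u_1u_3}{u_2}-u_2\Big)+\Big(\frac{w_1w_3}{w_2}-w_2\Big)+\zeta\beta_+\beta_- .
\end{align}
We must show that $D\geq\sigma_\nu^2/8$. By reflection, assume that $q_0\geq q_1\geq\cdots$. Put $P=q_0+u_0$.\\

\noindent\textbf{Step II.} We have
\begin{align*}
u_1(8u_3+u_1)\geq9u_2^2,\qquad P(3u_2-u_1)\geq4u_1^2,\qquad q_0(P+2u_1)\geq P^2.
\end{align*}
Indeed, all three are equalities when $(q_k)_{k\geq0}$ is the indicator of $\{0,\dots,n\}$. By Cauchy--Schwarz they extend to nonnegative combinations of such indicators. The first, with $u_1^2\leq u_0u_2$, gives
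\begin{align}\label{eq:right}
\frac{u_1u_3}{u_2}-u_2\geq\frac{u_2-u_0}8 .
\end{align}
The second gives $P\beta_+\geq(P+4u_1)/3$. Averaging this with $P\beta_+\geq P$, with weights $\frac34$ and $\frac14$, yields $P\beta_+\geq(P+2u_1)/2$. Using the third inequality as well, we obtain
\begin{align}\label{eq:beta}
P\beta_+-u_1\geq\frac{P+u_1}3,\qquad q_0\beta_+\geq\frac P2 .
\end{align}

\noindent\textbf{Step III.} Let $c=1$ if $0$ is a mode of $\nu$, and otherwise let $-c$ be a mode. Put $y=\min(c,\beta_-)\geq1$. Either $y=c$ or $w_1/w_0\leq y<c$. In both cases Lemma \ref{lem:side} gives
\begin{align}\label{eq:left}
\frac{w_1w_3}{w_2}-w_2\geq\frac18\sum_{k\geq1}(k-c)^2q_{-k}\geq\frac18\sum_{k\geq1}(k-y)^2q_{-k}.
\end{align}
Next, write $\zeta=(P-u_1/\beta_+)+\sum_{k\geq1}(1-k/\beta_-)^2q_{-k}$. For $1\leq k<y$ we have $q_{-k}\geq q_0$ and $(\beta_--k)^2/\beta_-\geq(y-k)^2/y$. Therefore
\begin{align*}
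\beta_-\sum_{k\geq1}\Big(1-\frac k{\beta_-}\Big)^2q_{-k}\geq\frac{q_0}y\sum_{1\leq k<y}(y-k)^2\geq\frac{q_0(y-1)^3}{3y},
\end{align*}
and \eqref{eq:beta} yields
\begin{align}\label{eq:cross}
\zeta\beta_+\beta_-\geq\frac{y(P+u_1)}3+\frac{P(y-1)^3}{6y}.
\end{align}
On the other hand,
\begin{align*}
\sigma_\nu^2\leq\sum_k(k+y)^2q_k=\sum_{k\geq1}(k-y)^2q_{-k}+u_2+2yu_1+y^2P.
\end{align*}
Insert \eqref{eq:right}, \eqref{eq:left} and \eqref{eq:cross} in \eqref{eq:D}, and use $yu_1\geq u_0$ and $u_0\leq P$. This gives
\begin{align*}
D-\frac{\sigma_\nu^2}8&\geq\frac{yu_1}{12}-\frac{u_0}8+P\Big(\frac y3+\frac{(y-1)^3}{6y}-\frac{y^2}8\Big)\\
&\geq\frac P{24y}\big(y(y-2)^2+7y-4\big)>0.
\end{align*}

\noindent\textbf{Step IV.} Finally, suppose that $\nu$ misses a half-line, say $\{k\leq-1\}$. Apply the construction to $(1-s)\nu+s\delta_{-1}$, which is unimodal for small $s$. Here $\beta_-=1$, and $\rho^*$ has mass $s+\kappa$ at $-1$. As $s\to0$, both this mass and the coefficient $(u_1+\kappa)/u_2$ converge. The limiting measure has the required properties.
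\end{proof}

We now prove \eqref{eq:eight}. Assume that $\nu\neq\mu$. The log-concave sequence $q_k/p_k$ attains its supremum, since otherwise it would be monotone on the support of $\mu$, contradicting (C). Translate so that it does so at $0$, and put $\varepsilon=1-1/M$. Then
\begin{align*}
\mu=(1-\varepsilon)\nu+\varepsilon\rho
\end{align*}
for a probability measure $\rho$ with mean $m_\nu$. On the support of $\nu$, the function $\rho[k]/q_k$ is convex and vanishes at $0$. So $\rho[k]/(|k|q_k)$ is nondecreasing in $|k|$ on each side of $0$. It follows that $\rho-\rho^*$ is nonpositive on an interval containing $0$ and nonnegative off it. By (C) and Lemma \ref{lem:kink},
\begin{align*}
\sigma_\mu^2-\sigma_\nu^2=\varepsilon(\sigma_\rho^2-\sigma_\nu^2)\geq\varepsilon(\sigma_{\rho^*}^2-\sigma_\nu^2)\geq\varepsilon\sigma_\nu^2/8,
\end{align*}
which is \eqref{eq:eight}.

For optimality, let $X\sim\nu$ equal $1$ with probability $1-\alpha$, and otherwise be uniform on $\{1,\dots,n\}$. For $s>0$ and $k\geq1$ put $p_k=q_ke^{sk}\,\E X/\E[Xe^{sX}]$, and place the remaining mass, which is positive, at $0$. Then $\nu\lc\mu$ and the means agree. With $\beta=\E X^2/\E X$ we have $p_k=q_k(1+s(k-\beta)+o(s))$ for $k\geq1$, so
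\begin{align*}
\lim_{s\to0}\frac{\sigma_\nu^2\,d}{\sigma_\mu^2-\sigma_\nu^2}=\frac{\sigma_\nu^2\,\E(\beta-X)_+}{\E X^3-\beta\,\E X^2}\geq\frac{\sigma_\nu^2(1-\alpha)(\beta-1)}{\E X^3-\beta\,\E X^2}.
\end{align*}
As $n\to\infty$, we have $\beta\sim2n/3$, $\sigma_\nu^2\sim\alpha n^2(\frac13-\frac\alpha4)$ and $\E X^3-\beta\,\E X^2\sim\alpha n^3/36$. The right side thus tends to $8(1-\alpha)(1-\frac34\alpha)$. Now let $\alpha\to0$.\qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{sub:ii}
Let $m$ be the common mean. For the last inequality in \eqref{eq:ratio}, assume that $d>0$, and put $L=4\sigma_\mu+2$ and $\lambda=\log(2/d)$. By \eqref{eq:tail},
\begin{align*}
\sigma_\mu^2-\sigma_\nu^2\leq\sum_k(k-m)^2(p_k-q_k)_+\leq\int_0^\infty2t\min(d,2e^{-t/L})\,dt=dL^2(\lambda^2+2\lambda+2).
\end{align*}
This suffices, since $\lambda^2+2\lambda+2\leq(\lambda+\sqrt2)^2\leq\log^2(9/d)$.

The first two inequalities are trivial if $\sigma_\nu=0$, so let $\sigma_\nu>0$. We may assume that $\mu$ has finite support. Indeed, restrict both measures to $[-N,N]$, tilt each by a factor $e^{\theta k}$ so that its mean is $m$, and normalize. This preserves log-concavity and $\lc$. The mean of a tilt is strictly increasing in $\theta$ and the tails are exponential. Hence the tilting parameters tend to zero, and the atoms and variances converge.

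We may also assume that $f_k=q_k/p_k$ is positive on the support of $\mu$. For this, extend $\log f$ beyond the support of $\nu$ with steep slopes, tilt again, and let the slopes tend to infinity.

For $s\in[0,1]$ let $\mu_s[k]\propto f_k^se^{\theta(s)k}p_k$, with $\theta(s)$ chosen to give mean $m$. These measures are log-concave, $\mu_0=\mu$, $\mu_1=\nu$, and $\mu_t\lc\mu_s$ for $s<t$. Their variance $v(s)$ is continuous, positive and nonincreasing. For a fine partition $0=s_0<\dots<s_J=1$, part (i) gives
\begin{align*}
M\leq\prod_{j=1}^J\Big(1-8\Big(\frac{v(s_{j-1})}{v(s_j)}-1\Big)\Big)^{-1}.
\end{align*}
As the mesh tends to zero, the product tends to $(v(0)/v(1))^8=(1-\delta)^{-8}$. Finally, $d\leq1-(1-\delta)^8\leq8\delta$.\qed

\subsection{Proof of Theorem \ref{thm:main}(iii)}
We will reduce to the case where $q/p$ is log-affine on an interval, and then move $\mu$ towards $\nu$ by removing mass at one end of its support. The effect of this move is controlled by a lower bound on a third moment, which we prove first for densities.

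\begin{Lemma}\label{lem:skew}
Let $Y\geq0$ have a log-concave density $f$ that is smooth and positive on $[0,\infty)$, and put $z=\Var Y/\E Y^2$. Then
\begin{align*}
\frac{\E Y\,\E Y^3}{(\E Y^2)^2}\geq\phi(z):=1+\frac7{40}z+\frac78z^2 .
\end{align*}
\end{Lemma}

\begin{proof}
Let $U_j(x)=\int_x^\infty(y-x)^jf(y)\,dy$, so that $U_0'=-f$ and $U_j'=-jU_{j-1}$ for $j\geq1$. Define the following functions of $x$:
\begin{align*}
r=\frac{U_1}{U_0},\qquad\gamma=\frac{fU_1}{U_0^2},\qquad\xi=-\frac{f'U_0}{f^2},\qquad z=1-\frac{U_1^2}{U_0U_2}.
\end{align*}
Tail integrals of log-concave functions are log-concave. Applying this to $U_0$ and $U_1$ gives $\xi\leq1$ and $\gamma\leq1$. In particular $r'=\gamma-1\leq0$, so $r$ is bounded. We claim that
\begin{align}\label{eq:gamma}
\gamma\leq\frac32\cdot\frac z{1-z}.
\end{align}
Fix $x$, and for $y\geq x$ put $t=U_0(y)/U_0(x)$. Since $f'/f$ is nonincreasing,
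\begin{align*}
f(y)\leq f(x)+\frac{f'(x)}{f(x)}\big(U_0(x)-U_0(y)\big)=f(x)\big(1-\xi(1-t)\big).
\end{align*}
Change variables to $t$ in $U_1(x)=\int_x^\infty U_0(y)\,dy$, and apply Jensen's inequality with the density $2t$. This gives
\begin{align*}
\gamma\geq\int_0^1\frac{t\,dt}{1-\xi(1-t)}\geq\frac3{2(3-\xi)}.
\end{align*}
Hence
\begin{align*}
(fr^3)'=fr^2\big(\gamma(3-\xi)-3\big)\geq-\frac32fr^2=\frac32\Big(U_2-\frac{U_1^2}{U_0}\Big)'.
\end{align*}
Integrating from $x$ to infinity gives $fr^3\leq\frac32(U_2-U_1^2/U_0)$, which is \eqref{eq:gamma}.

Now let $F=U_3-\phi(z)U_2^2/U_1$. We have
\begin{align*}
z'=(2z-\gamma)\frac{U_1}{U_2},\qquad\Big(\frac{U_2^2}{U_1}\Big)'=-U_2\,\frac{3-4z}{1-z},
\end{align*}
and therefore
\begin{align*}
-\frac{F'}{U_2}=3-\frac{3-4z}{1-z}\phi(z)+(2z-\gamma)\phi'(z)=\frac1{40}\Big(\frac{z(33+49z)}{1-z}-\gamma(7+70z)\Big).
\end{align*}
If $z\leq2/5$, this is nonnegative by \eqref{eq:gamma}, because $33+49z\geq\frac32(7+70z)$. If $z\geq2/5$, it is nonnegative because $\gamma\leq1$ and
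\begin{align*}
z(33+49z)-(1-z)(7+70z)=119z^2-30z-7>0.
\end{align*}
So $F$ is nonincreasing. It vanishes at infinity, since $U_2^2/U_1\leq U_3\to0$. Thus $F(0)\geq0$.
\end{proof}

\begin{Lemma}\label{lem:end}
There is an absolute constant $\sigma_1\geq1$ with the following property. Let $X$ be log-concave with support $\{0,\dots,n\}$ and variance $\sigma^2\geq\sigma_1^2$, and put $\beta=\E X^2/\E X$. Then
\begin{align*}
\sigma^2\,\E(\beta-X)_+<\E X^3-\beta\,\E X^2 .
\end{align*}
\end{Lemma}

\begin{proof}
Put $m=\E X$, $a=m/\sigma$, $s=\E(X-m)^3/\sigma^3$ and $z=\sigma^2/\E X^2=1/(1+a^2)$. The quadratic bound $(\beta-x)_+\leq\frac3{8\beta}(x-\frac53\beta)^2$ gives $\E(\beta-X)_+\leq\beta(\frac16+\frac78z)$. Also $\E X\,\E X^3-(\E X^2)^2=\sigma^4(a^2+as-1)$. So it suffices to prove that
\begin{align}\label{eq:goal}
a^2+as-1>\frac16(1+a^2)+\frac78 .
\end{align}
By \eqref{eq:third}, $|s|\leq C_0$. Hence \eqref{eq:goal} holds when $a$ exceeds an absolute constant $C_1$, and we may assume that $a\leq C_1$.

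Write $\eta_k=\Pb[X=k]$. Given $X$, let $Y$ be Gamma distributed with shape $X+1$ and scale one. Its density is $e^{-y}\Lambda(y)$, where $\Lambda(y)=\sum_k\eta_ky^k/k!$. Now $\Lambda'/\Lambda$ is the average of the nonincreasing sequence $\eta_{k+1}/\eta_k$ with weights proportional to $\eta_ky^k/k!$. These weights increase stochastically with $y$, so $\Lambda$ is log-concave. Lemma \ref{lem:skew} therefore applies to $Y$. In terms of the quantities $a_Y,s_Y$ defined as for $X$, it says that
\begin{align*}
a_Y^2+a_Ys_Y-1\geq\frac7{40}(1+a_Y^2)+\frac78 .
\end{align*}
The mean, variance and third central moment of $Y$ are
\begin{align*}
m+1,\qquad\sigma^2+m+1,\qquad s\sigma^3+3\sigma^2+2(m+1).
\end{align*}
Since $m\leq C_1\sigma$, we get $a_Y=a+O(1/\sigma)$ and $s_Y=s+O(1/\sigma)$, with absolute implied constants. As $\frac7{40}>\frac16$, inequality \eqref{eq:goal} follows once $\sigma$ exceeds an absolute constant.
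\end{proof}

We turn to \eqref{eq:one}, and may assume that $\nu\neq\mu$. By (C), the set $\{k:q_k>p_k\}$ is a bounded integer interval $[a,b]$. The polynomial $(k-a)(k-b)$ is nonpositive on it and at least one at all other integers. Thus
\begin{align*}
\sigma_\mu^2-\sigma_\nu^2=\sum_k(k-a)(k-b)(p_k-q_k)\geq d,
\end{align*}
which settles the case $\sigma_\mu\leq1$. For large $\sigma_\mu$ we may assume, as in Section \ref{sub:ii}, that $\mu$ has finite support.\\

\noindent\textbf{Step I.} We use the localization argument of \cite{FG,MM}. The set $\mathcal C$ of probability measures $\nu\lc\mu$ with mean $m=m_\mu$ is compact. The function
\begin{align*}
\nu\mapsto d_{TV}(\mu,\nu)+\sigma_\mu^{-2}\sum_k(k-m)^2q_k
\end{align*}
is convex. So it suffices to bound it by one at the extreme points of the convex hull of $\mathcal C$, and these belong to $\mathcal C$.

Let $\nu\in\mathcal C$, and suppose that $f=q/p$ satisfies $f_t^2>f_{t-1}f_{t+1}>0$ for some $t$. The functions $1$, $k$ and $(k-t)_+$ are linearly independent on the support of $\nu$. So some nonzero combination $\psi$ of them has $\sum\psi_kq_k=\sum k\psi_kq_k=0$. For small $\varepsilon$, the sequences $(1\pm\varepsilon\psi)f$ are log-concave. Indeed, $\psi$ is affine on each side of $t$, and the inequality at $t$ is strict. Thus $(1\pm\varepsilon\psi)\nu\in\mathcal C$, and $\nu$ is not extreme. We may therefore assume that $q/p$ is log-affine on the support $[u,v]$ of $\nu$.\\

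\noindent\textbf{Step II.} Suppose that $\sigma_\nu\geq\sigma_1$. Let $\mathcal D$ be the set of log-concave probability measures $\eta$ on the support of $\mu$ that have mean $m$ and satisfy
\begin{align*}
\eta_k=Ce^{\theta k}q_k\quad(u\leq k\leq v)\qquad\text{for some }C>0,\ \theta\in\R.
\end{align*}
It contains $\mu$ and $\nu$. It is also compact. Indeed, a limit of its elements is log-concave with mean $m\in(u,v)$, so it charges $\lfloor m\rfloor<v$ and $\lceil m\rceil>u$. This keeps $\theta$ and $\log C$ bounded along the sequence. Put
\begin{align*}
\Omega(\eta)=\sum_k\min(\eta_k,q_k)=1-d_{TV}(\eta,\nu)>0,
\end{align*}
and let $\eta$ minimize $\Omega(\eta)\sigma_\eta^2$ over $\mathcal D$. We show that $\eta=\nu$. This gives $\Omega(\mu)\sigma_\mu^2\geq\sigma_\nu^2$, which is \eqref{eq:one}.

Suppose that $\eta\neq\nu$. By reflection, assume that $\theta\geq0$. Then $\eta$ has mass to the left of $u$, since otherwise $\eta-\nu$ would change sign only once, contradicting (C). Translate so that the support of $\eta$ begins at $0$, and note that $u\geq1$. Let $X\sim\eta$ and $\beta=\E X^2/\E X$. For small $s>0$ define
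\begin{align*}
\eta^s_k=c_se^{-sk}\eta_k\quad(k\geq1),\qquad c_s=\frac{\E X}{\E[Xe^{-sX}]},\qquad\eta_0^s=1-\sum_{k\geq1}\eta_k^s>0.
\end{align*}
The mean is unchanged. Chebyshev's covariance inequality gives $c_s\E e^{-sX}\geq1$, that is, $\eta_0^s\leq c_s\eta_0$. Hence $\eta^s$ is log-concave and belongs to $\mathcal D$. Since $\eta_k^s=\eta_k(1+s(\beta-k)+o(s))$ for $k\geq1$,
\begin{align*}
\sigma_{\eta^s}^2&=\sigma_\eta^2-s(\E X^3-\beta\,\E X^2)+o(s),\\
\Omega(\eta^s)&\leq\Omega(\eta)+s\sum_k(\beta-k)_+\min(1,Ce^{\theta k})\,q_k+o(s).
\end{align*}
In the last sum, the first factor is nonincreasing in $k$ and the second is nondecreasing. By Chebyshev's inequality and then (C), the sum is at most
\begin{align*}
\Omega(\eta)\sum_k(\beta-k)_+q_k\leq\Omega(\eta)\,\E(\beta-X)_+ .
\end{align*}
Consequently
\begin{align*}
\Omega(\eta^s)\sigma_{\eta^s}^2\leq\Omega(\eta)\Big(\sigma_\eta^2+s\big[\sigma_\eta^2\,\E(\beta-X)_+-\E X^3+\beta\,\E X^2\big]\Big)+o(s).
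\end{align*}
By (C), $\sigma_\eta\geq\sigma_\nu\geq\sigma_1$. So the square bracket is negative by Lemma \ref{lem:end}, and this contradicts minimality.\\

\noindent\textbf{Step III.} Suppose that $\sigma_\nu<\sigma_1$. Let $X\sim\mu$, $\sigma=\sigma_\mu\geq1$ and $c=1/(8C_0)$. By Cauchy--Schwarz and \eqref{eq:third},
\begin{align*}
\E(X-m)_+=\tfrac12\E|X-m|\geq4c\sigma.
\end{align*}
The events $X-m<c\sigma$ and $X-m>\sigma/c$ each contribute at most $c\sigma$ to the left side. Hence $\Pb[c\sigma\leq X-m\leq\sigma/c]\geq2c^2$, and some atom in this range has mass at least $c'/\sigma$, where $c'>0$ is absolute. The same holds to the left of $m$. By unimodality, $p_k\geq c'/\sigma$ whenever $|k-m|\leq c\sigma$.

By Chebyshev's tail bound, $\nu$ has an atom of mass at least $3/(16\sigma_1+4)$ within $2\sigma_1$ of $m$. So if $\sigma$ exceeds a suitable absolute constant, then
\begin{align*}
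1-d=\sum_k\min(p_k,q_k)\geq\frac{c'}\sigma\geq\frac{\sigma_1^2}{\sigma^2}\geq\frac{\sigma_\nu^2}{\sigma_\mu^2}.
\end{align*}
This completes the proof of \eqref{eq:one}. For optimality, let $\mu$ be uniform on $\{-n,\dots,n\}$ and let $\nu$ be the point mass at $0$. Then $\delta=1$ and $d=2n/(2n+1)$.\qed

\section{The continuous regime}\label{sec:cont}

Now let $\mu$ and $\nu$ have densities $p$ and $q$ on $\R$. We write $\nu\lc\mu$ if $\{q>0\}\subset\{p>0\}$ are intervals and $\Phi=\log(q/p)$ is concave on $\{q>0\}$. As before, $d=d_{TV}(\mu,\nu)$. The first inequality in part (i) below is the continuous bound of \cite{JM}.

\begin{Theorem}\label{thm:cont}
Let $\nu\lc\mu$ be probability measures with densities on $\R$.
\begin{enumerate}
\item[(i)] If $q$ is log-concave and $T$ is a supporting line of $\Phi$ at $m_\nu$, then
\begin{align*}
d\leq\int_\R(1-e^{-T})_+\,d\nu\leq(1+4e)\,d .
\end{align*}
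\item[(ii)] If $p$ is log-concave, $m_\nu=m_\mu$ and $\delta=1-\sigma_\nu^2/\sigma_\mu^2$, then
\begin{align*}
d\leq\delta\leq16\,d\log^2\frac9d,\qquad\nu\leq(1-\delta)^{-8}\mu .
\end{align*}
The constant one in $d\leq\delta$ is optimal.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $X\sim\nu$ and $m=m_\nu$. Fradelizi's inequality \cite{Fr} states that $\sup q\leq e\,q(m)$. By unimodality, $q(x)\geq\min(q(m),q(2x-m))\geq q(2x-m)/e$. So the density $2q(2x-m)$ of $(X+m)/2$ is at most $2e\,q(x)$. Step III in the proof of Theorem \ref{thm:local} now applies, with $h=1-e^{-\Phi}$ and with $S$ the tangent to $1-e^{-T}$ at $m$.

(ii) Let $m$ be the common mean. Define probability measures on $\Z$ by
\begin{align*}
\mu_N[k]\propto p(k/N)e^{\theta_Nk/N},\qquad\nu_N[k]\propto q(k/N)e^{\theta_N'k/N},
\end{align*}
where $\theta_N$ and $\theta_N'$ make both means equal to $Nm$. Then $\mu_N$ is log-concave and $\nu_N\lc\mu_N$. Log-concave densities are continuous almost everywhere and bounded by $Ae^{-a|x|}$ for some $A,a>0$. By dominated convergence, $\theta_N,\theta_N'\to0$. The step densities $N\mu_N[\lfloor Nx\rfloor]$ and $N\nu_N[\lfloor Nx\rfloor]$ then converge to $p$ and $q$, almost everywhere and in $L^1$. Also $\sigma_{\mu_N}/N\to\sigma_\mu$ and $\sigma_{\nu_N}/N\to\sigma_\nu$. In particular $\sigma_{\mu_N}\geq\sigma_0$ for large $N$, and we may pass to the limit in \eqref{eq:ratio} and \eqref{eq:one}.

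For optimality, take the uniform laws on $[-1,1]$ and $[-\varepsilon,\varepsilon]$. Then $d=1-\varepsilon$ and $\delta=1-\varepsilon^2$.
\end{proof}

Since $\mu$ may be any log-concave law, it can be the complicated member of the pair. This gives an analogue of Ehm's bound for Gamma variables.

\begin{Corollary}
Let $G_1,\dots,G_n$ be independent Gamma variables with scale one and shapes $\kappa_i\geq1$, and let $b_i>0$. Put $\kappa=\sum_i\kappa_i$ and $\bar b=\kappa^{-1}\sum_i\kappa_ib_i$. If $G$ is Gamma distributed with shape $\kappa$ and scale $\bar b$, then
\begin{align*}
d_{TV}\Big(\sum_ib_iG_i,\,G\Big)\leq\frac{\sum_i\kappa_i(b_i-\bar b)^2}{\sum_i\kappa_ib_i^2}.
\end{align*}
\end{Corollary}

\begin{proof}
The law $\mu$ of $\sum_ib_iG_i$ is log-concave, being a convolution of log-concave laws. Since $\sum_iG_i$ is independent of the proportions $G_j/\sum_iG_i$, the law $\mu$ is a scale mixture of Gamma laws of shape $\kappa$. Its density relative to the law $\nu$ of $G$ is thus a mixture of exponential functions, and so it is log-convex. Hence $\nu\lc\mu$, as noted in \cite[(4.1)]{Yu}. The means agree, and the variances are $\sum_i\kappa_ib_i^2$ and $\kappa\bar b^2$. Apply Theorem \ref{thm:cont}(ii).
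\end{proof}

\end{document}
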